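\documentclass[english]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb R}
\newcommand\B{\mathbb B}
\newcommand\barR{\overline{\mathbb R}}
\newcommand\xb{\bar x}
\newcommand\dd{\mathrm d}
\newcommand\epi{\operatorname{epi}}
\newcommand\regnormal{\widehat N}
\newcommand\regsub{\widehat\partial}
\newcommand\proxsub{\partial^{\textup p}}
\newcommand\subgeo{\partial_{\textup g}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On an elementary proof of the directional Fermat rules in nonsmooth optimization}
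\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	Baake and Mehlitz showed that, at a local minimizer of a lower semicontinuous
	function in a critical direction, zero is a directional subgradient in the
	geometric limiting, the analytic limiting, and the proximal sense.
	This note gives a short proof of these results under the original assumptions.
	The difference quotient plus a fixed quadratic is minimized over a fixed ball,
	and one inequality then yields all the required limits.
	Apart from the definitions, the proof only uses that a lower semicontinuous
	function attains its minimum on a compact set.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 49J52, 49J53, 90C46

\section{Introduction}\label{sec:intro}

Directional optimality conditions sharpen classical stationarity conditions by admitting
only those subgradients and normals which arise when the reference point is approached
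from a given critical direction. Conditions of this kind go back to Gfrerer
\cite{Gfrerer2013}, whose Theorem~7(ii) contains a directional Fermat rule for locally
Lipschitz functions. Ouyang, Ye, and Zhang \cite{OuyangYeZhang2025} later introduced
local minimality in a single direction. Building on this notion, Baake and Mehlitz
\cite[Theorem~4.1]{BaakeMehlitz2026} proved that
\begin{equation}\label{eq:fermat}
	0\in\subgeo\varphi(\xb;(u,\dd\varphi(\xb)(u)))
\end{equation}
holds whenever $\xb$ is a local minimizer of a lower semicontinuous (lsc) function
$\varphi\colon\R^n\to\barR$ in a critical unit direction $u$.
Here, $\subgeo\varphi$ is the geometric directional limiting subdifferential.
They also obtained the corresponding rules for the analytic directional limiting
subdifferential and the directional proximal subdifferential, see
\cite[Corollary~4.2, Theorem~4.10]{BaakeMehlitz2026}.
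The proximal rule is easy. The difficulty lies in \eqref{eq:fermat}, for which one has
to find points that approach $\xb$ from direction $u$, along which the difference
quotients tend to zero, and which carry regular subgradients tending to zero.

We know of two earlier ways to find such points.
The proof in \cite{BaakeMehlitz2026}, which its authors trace to work of K\"aming and
Mehlitz and to \cite[Proposition~3.2]{OuyangYeZhang2025}, applies a subdifferential form
of Ekeland's variational principle, see \cite[Theorem~2.28]{Mordukhovich2006}, with
suitably balanced tolerances.
The second way, also pointed out in \cite{BaakeMehlitz2026}, starts from the proximal
rule and passes through \cite[Corollary~3.14]{BenkoMehlitz2023} and
\cite[Proposition~2.9]{BenkoGfrererYeZhangZhou2023}. Its essential ingredient is the
inclusion $N_{T_\Omega(z)}(d)\subset N_\Omega(z;d)$ of
\cite[Lemma~3]{GfrererYeZhou2022}, by which limiting normals to a tangent cone are
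directional limiting normals. This derivation is brief, but it leaves the construction
of the points to that inclusion, which in turn rests on the approximation of normals to
an outer limit of sets, see \cite[Exercise~6.18]{RockafellarWets1998}.

The purpose of this note is to show that neither tool is needed. We minimize
\begin{equation}\label{eq:auxiliary}
	w\mapsto\frac{\varphi(\xb+tw)-\varphi(\xb)}{t}+\frac12\norm{w-u}^2
\end{equation}
over a small ball around $u$. Both summands are nonnegative, and criticality of $u$
makes the minimal value tend to zero along a sequence $t\downarrow0$.
At a minimizer $w$, the vector $u-w$ is both the error in the direction and a
subgradient of $\varphi$ at $\xb+tw$, so nothing remains to be estimated.

Producing subgradients by adding a quadratic is a classical idea. It underlies Moreau's
proximal mapping \cite{Moreau1965}, and it is routine in proximal analysis, see
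\cite[Chapter~1]{ClarkeLedyaevSternWolenski1998}, and in the theory of viscosity
solutions, see \cite{CrandallIshiiLions1992}. Its geometric counterpart is the
nearest-point argument behind \cite[Exercise~6.18]{RockafellarWets1998}.
Rescaling around the reference point also occurs in the proof of
\cite[Lemma~3]{GfrererYeZhou2022}. Our contribution is the direct proof via
\eqref{eq:auxiliary}. The statements themselves are those of \cite{BaakeMehlitz2026}.

Section~\ref{sec:notation} collects the definitions.
In Section~\ref{sec:dual}, we prove the three Fermat rules together and then show that
the same argument gives the inclusion between the directional proximal and limiting
subdifferentials. Section~\ref{sec:conclusions} contains some final comments.

\section{Notation and preliminaries}\label{sec:notation}

We adopt the terminology of \cite{BaakeMehlitz2026,RockafellarWets1998}.

\subsection{Basic notation}

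Let $\barR:=\R\cup\{\pm\infty\}$. In the Euclidean space $\R^n$, we write $\mathbb S$
for the unit sphere and $\B_\delta(u)$ for the closed ball with center $u$ and radius
$\delta$. The directional neighborhoods of $u\in\R^n$ are the sets
\[
	\B_{\varepsilon,\rho}(u)
	:=
	\bigl\{w\in\B_\varepsilon(0)\,\big|\,
	\bigl\Vert\norm{w}u-\norm{u}w\bigr\Vert\leq\rho\norm{u}\norm{w}\bigr\},
	\qquad\varepsilon,\rho>0.
\]
For each of them, there is some $\delta>0$ with
\begin{equation}\label{eq:ball}
	\forall t\in(0,\delta],\ \forall w\in\B_\delta(u)\colon\quad
	tw\in\B_{\varepsilon,\rho}(u).
\end{equation}
Indeed, $t\norm{w}\leq\varepsilon$ holds for $(t,w)$ near $(0,u)$.
The other defining inequality is unaffected by the factor $t>0$. It is trivial if $u=0$,
and otherwise it is strict at $w=u$ and, hence, holds nearby.

\subsection{Subderivatives, normals, and subgradients}

Let $\varphi\colon\R^n\to\barR$ be lsc and finite at $\xb\in\R^n$.

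\paragraph{Subderivatives and critical directions}
The difference quotients and the subderivative of $\varphi$ at $\xb$ are
\[
	\Delta_t(w):=\frac{\varphi(\xb+tw)-\varphi(\xb)}{t}\quad(t>0),
	\qquad
	\dd\varphi(\xb)(u):=\liminf_{t\downarrow0,\,w\to u}\Delta_t(w).
\]
Each function $\Delta_t$ is lsc. The critical cone is
$\mathcal C_\varphi(\xb):=\{u\in\R^n\,|\,\dd\varphi(\xb)(u)\leq0\}$.

\paragraph{Nondirectional constructions}
For a closed set $\Omega$ and $z\in\Omega$, the regular normal cone
$\regnormal_\Omega(z)$ consists of all $z^*$ with
$\ip{z^*}{z'-z}\leq o(\norm{z'-z})$ as $z'\to z$ in $\Omega$.
Let $\varphi(y)$ be finite. The regular subdifferential $\regsub\varphi(y)$ consists of
all $x^*$ with $\varphi(x)\geq\varphi(y)+\ip{x^*}{x-y}-o(\norm{x-y})$ as $x\to y$.
The proximal subdifferential $\proxsub\varphi(y)$ consists of all $x^*$ such that,
for some $\gamma>0$ and all $x$ near $y$,
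\begin{equation}\label{eq:proximal}
	\varphi(x)\geq\varphi(y)+\ip{x^*}{x-y}-\gamma\norm{x-y}^2.
\end{equation}
Inequality \eqref{eq:proximal} gives
$\ip{x^*}{x-y}-(\alpha-\varphi(y))\leq\gamma\norm{x-y}^2$ for all
$\alpha\geq\varphi(x)$. Thus, writing
$\epi\varphi:=\{(x,\alpha)\in\R^n\times\R\,|\,\varphi(x)\leq\alpha\}$, we have
\begin{equation}\label{eq:prox_is_regular}
	x^*\in\proxsub\varphi(y)
	\quad\Longrightarrow\quad
	x^*\in\regsub\varphi(y)
	\ \text{ and }\
	(x^*,-1)\in\regnormal_{\epi\varphi}((y,\varphi(y))).
\end{equation}
The limiting subdifferential $\partial\varphi(\xb)$ is the set of all limits of
sequences $x_k^*\in\regsub\varphi(x_k)$ with $x_k\to\xb$ and
$\varphi(x_k)\to\varphi(\xb)$. Constant sequences show
$\regsub\varphi(\xb)\subset\partial\varphi(\xb)$.

\paragraph{Directional constructions}
The directional limiting normal cone $N_\Omega(z;d)$ is the set of all limits of
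sequences $z_k^*\in\regnormal_\Omega(z+t_kd_k)$ with $t_k\downarrow0$, $d_k\to d$, and
$z+t_kd_k\in\Omega$. For $u\in\R^n$ and $\nu\in\R$, the geometric directional limiting
subdifferential is
\[
	\subgeo\varphi(\xb;(u,\nu))
	:=
	\{x^*\in\R^n\,|\,(x^*,-1)\in N_{\epi\varphi}((\xb,\varphi(\xb));(u,\nu))\}.
\]
The analytic directional limiting subdifferential $\partial\varphi(\xb;u)$ is the set of
all limits of sequences $x_k^*\in\regsub\varphi(\xb+t_kw_k)$ with $t_k\downarrow0$,
$w_k\to u$, and $\varphi(\xb+t_kw_k)\to\varphi(\xb)$.
Finally, if $\dd\varphi(\xb)(u)$ is finite, the directional proximal subdifferential
$\proxsub\varphi(\xb;u)$ consists of all $x^*$ with $\ip{x^*}{u}=\dd\varphi(\xb)(u)$
such that, for some $\varepsilon,\rho,\gamma>0$,
\begin{equation}\label{eq:dir_proximal}
	\forall x\in\xb+\B_{\varepsilon,\rho}(u)\colon\quad
	\varphi(x)\geq\varphi(\xb)+\ip{x^*}{x-\xb}-\gamma\norm{x-\xb}^2.
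\end{equation}

\section{Directional local minimality and dual optimality conditions}\label{sec:dual}

Section~\ref{sec:fermat} contains the complete proof of the Fermat rules.
Section~\ref{sec:inclusion} is a supplement on which that proof does not depend.

\subsection{The Fermat rules}\label{sec:fermat}

We first recall the notion of minimality from \cite[Definition~3.1]{BaakeMehlitz2026},
see also \cite[Definition~3.1]{OuyangYeZhang2025}.

\begin{definition}\label{def:dir_min}
	Let $\varphi\colon\R^n\to\barR$ be lsc and finite at $\xb\in\R^n$.
	We call $\xb$ a local minimizer of $\varphi$ in direction $u\in\R^n$ if,
	for some $\varepsilon,\rho>0$, we have $\varphi(x)\geq\varphi(\xb)$ for all
	$x\in\xb+\B_{\varepsilon,\rho}(u)$.
\end{definition}

The next theorem comprises Theorem~4.1, Corollary~4.2, and Theorem~4.10 of
\cite{BaakeMehlitz2026}.

\begin{theorem}\label{thm:main}
	Let $\varphi\colon\R^n\to\barR$ be lsc and finite at $\xb\in\R^n$.
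	\begin{enumerate}
		\item\label{item:dir}
			If $\xb$ is a local minimizer of $\varphi$ in direction
			$u\in\mathcal C_\varphi(\xb)\cap\mathbb S$, then $\dd\varphi(\xb)(u)=0$ and
			\begin{equation}\label{eq:rules}
				0\in\proxsub\varphi(\xb;u),\qquad
				0\in\partial\varphi(\xb;u),\qquad
				0\in\subgeo\varphi(\xb;(u,\dd\varphi(\xb)(u))).
			\end{equation}
		\item\label{item:nondir}
			If $\xb$ is a local minimizer of $\varphi$, then
			$0\in\proxsub\varphi(\xb)\subset\partial\varphi(\xb)$,
			and \eqref{eq:rules} holds for every
			$u\in\mathcal C_\varphi(\xb)\cap\mathbb S$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We begin with assertion~\ref{item:dir}.
	By Definition~\ref{def:dir_min} and \eqref{eq:ball}, there is $\delta>0$ such that
	$\Delta_t\geq0$ on $\B_\delta(u)$ for all $t\in(0,\delta]$.
	Since $u$ is critical, this gives $\dd\varphi(\xb)(u)=0$.
	Definition~\ref{def:dir_min} also yields \eqref{eq:dir_proximal} for $x^*=0$,
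	so $0\in\proxsub\varphi(\xb;u)$.

	Choose $t_k\downarrow0$ in $(0,\delta]$ and $u_k\to u$ in $\B_\delta(u)$ with
	$\Delta_{t_k}(u_k)\to0$. Let $w_k$ minimize the lsc function
	$\Delta_{t_k}+\frac12\norm{\cdot-u}^2$ over the compact ball $\B_\delta(u)$. Then
	\begin{equation}\label{eq:key}
		\Delta_{t_k}(w_k)+\tfrac12\norm{w_k-u}^2
		\leq
		\Delta_{t_k}(u_k)+\tfrac12\norm{u_k-u}^2
		\to0.
	\end{equation}
	Both terms on the left are nonnegative, so $\Delta_{t_k}(w_k)\to0$ and $w_k\to u$.
	In particular, for large $k$, the value $\Delta_{t_k}(w_k)$ is finite and $w_k$ is
	an interior point of $\B_\delta(u)$. For all $w$ near $w_k$, minimality of $w_k$
	therefore gives
	\[
		\Delta_{t_k}(w)-\Delta_{t_k}(w_k)
		\geq
		\tfrac12\norm{w_k-u}^2-\tfrac12\norm{w-u}^2
		=
		\ip{u-w_k}{w-w_k}-\tfrac12\norm{w-w_k}^2.
	\]
	Multiplied by $t_k$, this is \eqref{eq:proximal} with $x=\xb+t_kw$,
	$y=x_k:=\xb+t_kw_k$, $x^*=u-w_k$, and $\gamma=1/(2t_k)$.
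	Hence, by \eqref{eq:prox_is_regular},
	\[
		u-w_k\in\regsub\varphi(x_k),
		\qquad
		(u-w_k,-1)\in\regnormal_{\epi\varphi}((x_k,\varphi(x_k))).
	\]
	As $u-w_k\to0$ and
	\[
		(x_k,\varphi(x_k))=(\xb,\varphi(\xb))+t_k\,(w_k,\Delta_{t_k}(w_k)),
		\qquad
		(w_k,\Delta_{t_k}(w_k))\to(u,0),
	\]
	we have $0\in\partial\varphi(\xb;u)$ and $0\in\subgeo\varphi(\xb;(u,0))$
	by definition.

	In assertion~\ref{item:nondir}, inequality \eqref{eq:proximal} holds with $y=\xb$
	and $x^*=0$, so
	$0\in\proxsub\varphi(\xb)\subset\regsub\varphi(\xb)\subset\partial\varphi(\xb)$.
	Since $\B_{\varepsilon,\rho}(u)\subset\B_\varepsilon(0)$, the point $\xb$ is a local
	minimizer in every direction, and assertion~\ref{item:dir} applies.
\end{proof}

Let us record which steps of the earlier proofs have been removed.

\begin{remark}\label{rem:comparison}
	\begin{enumerate}
		\item
			The proof of \cite[Theorem~4.1]{BaakeMehlitz2026} selects an auxiliary null
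			sequence to balance the displacement in the variational principle against
			the size of the subgradient. It then renormalizes the perturbed points and
			estimates directions, difference quotients, and subgradients separately.
			Above, there is no variational principle and no parameter to balance,
			the numbers $t_k$ are never changed, and all three limits are read off
			from \eqref{eq:key}.
		\item
			In contrast to the route through \cite[Lemma~3]{GfrererYeZhou2022}, we never
			pass to the tangent cone of the epigraph. Thus, no normal has to be carried
			back from a limit set, and neither set convergence nor an approximation
			theorem for normals enters.
		\item
			One sequence serves for both limiting subdifferentials. Hence, the graphical
			derivative and the comparison result
			\cite[Proposition~4.1]{BenkoGfrererOutrata2019}, which are used for
			\cite[Corollary~4.2]{BaakeMehlitz2026}, are not needed either.
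	\end{enumerate}
\end{remark}

The only construction left is the passage from $u_k$ to $w_k$.
The following example shows that it cannot be skipped, even for convex functions.

\begin{example}\label{ex:parabola}
	Define $\varphi\colon\R^2\to\R$ by
	\[
		\varphi(a,b):=\max(b,2a^2-b)=a^2+|b-a^2|.
	\]
	This convex function has the unique minimizer $\xb:=(0,0)$, so $0\in\regsub\varphi(x)$
	holds only for $x=\xb$. For $u:=(1,0)$, we have $\Delta_t(u)=2t$. Hence, $u$ is
	critical, and $u_k:=u$ is admissible in the proof of Theorem~\ref{thm:main}.
	Off the parabola $b=a^2$, however, $\varphi$ is smooth with gradient $(0,1)$ or
	$(4a,-1)$, both of norm at least $1$. The points $\xb+t_ku_k$ therefore carry no small
	subgradients. For large $k$, the minimization replaces them by points $x_k$ on the
	parabola.
\end{example}

\subsection{Proximal and limiting subgradients}\label{sec:inclusion}

According to \cite[Lemma~4.9]{BaakeMehlitz2026} and its proof, the first condition in
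\eqref{eq:rules} implies the other two even if $\xb$ is not a minimizer. There, this is
deduced from the normal cone inclusions mentioned in Section~\ref{sec:intro}.
It also follows by subtracting an affine function in the argument above.

\begin{proposition}\label{prop:inclusion}
	Let $\varphi\colon\R^n\to\barR$ be lsc and finite at $\xb\in\R^n$, and let
	$u\in\R^n$ be such that $\dd\varphi(\xb)(u)$ is finite. Then
	\[
		\proxsub\varphi(\xb;u)
		\subset
		\partial\varphi(\xb;u)\cap\subgeo\varphi(\xb;(u,\dd\varphi(\xb)(u))).
	\]
\end{proposition}
\begin{proof}
	Let $x^*\in\proxsub\varphi(\xb;u)$. Take $\varepsilon,\rho,\gamma$ from
	\eqref{eq:dir_proximal} and $\delta$ from \eqref{eq:ball}. For $t\in(0,\delta]$,
	the lsc function
	\[
		h_t(w):=\Delta_t(w)-\ip{x^*}{w}+\gamma t(\norm{u}+\delta)^2
	\]
	is nonnegative on $\B_\delta(u)$. As $\dd\varphi(\xb)(u)=\ip{x^*}{u}$, there are
	$t_k\downarrow0$ in $(0,\delta]$ and $u_k\to u$ in $\B_\delta(u)$ with
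	$h_{t_k}(u_k)\to0$. Let $w_k$ minimize $h_{t_k}+\frac12\norm{\cdot-u}^2$ over
	$\B_\delta(u)$. Then \eqref{eq:key} holds with $h_{t_k}$ in place of $\Delta_{t_k}$,
	so $w_k\to u$ and $\Delta_{t_k}(w_k)\to\ip{x^*}{u}=\dd\varphi(\xb)(u)$.
	For large $k$ and all $w$ near $w_k$, minimality of $w_k$ now reads
	\[
		\Delta_{t_k}(w)-\Delta_{t_k}(w_k)
		\geq
		\ip{x^*+u-w_k}{w-w_k}-\tfrac12\norm{w-w_k}^2.
	\]
	Multiplication by $t_k$ shows $x^*+u-w_k\in\proxsub\varphi(\xb+t_kw_k)$.
	These vectors tend to $x^*$, and
	$(w_k,\Delta_{t_k}(w_k))\to(u,\dd\varphi(\xb)(u))$.
	The claim follows from \eqref{eq:prox_is_regular} and the definitions.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The directional Fermat rules of Baake and Mehlitz follow, for arbitrary lsc functions on
$\R^n$, from minimizing the difference quotient plus a fixed quadratic. The same
construction shows that directional proximal subgradients are directional limiting
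subgradients. It relies on the compactness of balls and on the Euclidean norm, so it
does not cover the Asplund space setting in which directional optimality conditions have
recently been studied by Mao and Ye \cite{MaoYe2026}.

\end{document}
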